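\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\iprod}[1]{\langle #1\rangle}
\newcommand{\ta}{\widetilde{a}}
\newcommand{\tb}{\widetilde{b}}
\newcommand{\tw}{\widetilde{w}}
\newcommand{\tM}{\widetilde{M}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ratio}{ratio}

\title{Learning Depth-2 Networks with General ReLU Activations,\\ One Unit at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
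\maketitle

\begin{abstract}
We give a short proof of the theorem of Awasthi, Tang and Vijayaraghavan that a depth-2 ReLU network with biases can be learned from Gaussian samples in polynomial time, provided that some fixed tensor powers of its weight vectors are robustly linearly independent. Our algorithm isolates one hidden unit at a time by maximizing a quadratic form, and certifies the result with a rank-one test. The analysis rests on one inequality, which says that different units cannot cancel. It uses no tensor decomposition theorem, no eigenvector perturbation bound, no rank estimation and no generalization bound.
\end{abstract}

\section{Introduction}\label{sec:intro}

A basic test case for the theory of neural networks is the task of learning
\begin{equation}\label{eq:model}
 f(x)=\sum_{i=1}^m a_i\,\sigma(w_i^\top x+b_i),\qquad \sigma(y)=\max(y,0),
\end{equation}
from independent examples $(x,f(x))$ with $x\sim\calN(0,I_d)$. Most algorithms for this task need the biases $b_i$ to vanish. Awasthi, Tang and Vijayaraghavan~\cite{ATV21} removed that restriction. They showed that if $w_1^{\otimes\ell},\dots,w_m^{\otimes\ell}$ are robustly linearly independent for a constant $\ell$, then in polynomial time one can fit $f$ with $m+2$ units and recover, up to sign, each unit whose bias is not too large.

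Their algorithm truncates two Hermite coefficient tensors to estimated ranks and decomposes each by Jennrich's algorithm. It then merges the two lists of directions, solves linear systems for the scalars, and ends with a truncated regression. Every stage needs its own error analysis. This suggests a question:

\medskip
{\em Does the theorem have a direct proof that avoids robust tensor decomposition?}
\medskip

We give such a proof. It yields the full statement (Theorem~\ref{thm:main}), and also the recovery of signs in the full-rank setting (Theorem~\ref{thm:fullrank}). The algorithm needs no input besides $\ell$ and the samples.

\medskip
\noindent\textbf{The difficulty with bias terms, and how we avoid it.}
For $k\ge2$, unit $i$ contributes $a_i\varphi^{(k-2)}(b_i)\,w_i^{\otimes k}$ to the $k$th Hermite coefficient of $f$, where $\varphi$ is the Gaussian density. The scalar in front may vanish for a given $k$, and it is tiny when $|b_i|$ is large. These scalars can lie on every scale, so no gap separates signal from noise. That is awkward for a method that must fix a rank and then find all components together.

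We never fix a rank. Stacking four consecutive Hermite coefficients and contracting them with a vector $v$ gives a matrix $M(v)$ with one rank-one term per unit. The rows of the $i$th term are multiples of $w_i^\top$. A random vector $z$ has an inverse polynomial chance of being almost orthogonal to $w_i$ and to no other $w_j$. When this happens, we find $v$ for which $M(v)$ is large and $M(v)z$ is small. As the terms cannot cancel, all but the $i$th must be small. It does not matter whether a term is small because $v$ suppresses it or because it was small from the start, and this is why no gap is needed. The same inequality shows that $M(v)$ is nearly of rank one \emph{only} when a single unit survives, so success can be recognized. We then read $w_i$, $b_i$ and $a_i$ off this one matrix. The units that are never found are nearly affine, and the first two Hermite coefficients account for them.

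Section~\ref{sec:prelims} fixes notation, Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:results} states the theorems. Section~\ref{sec:exact} explains the method with exact coefficients and proves two lemmas. Section~\ref{sec:robust} gives the algorithm and its analysis. Two standard calculations are in the appendix.

\subsection{Model Setup and Preliminaries}\label{sec:prelims}

As in~\cite{ATV21}, the $w_i\in\R^d$ are unit vectors and $f$ is \emph{$B$-bounded}: $1/B\le|a_i|\le B$ and $|b_i|\le B$, where $B\ge1$. Fix an integer $\ell\ge1$. Put $u_i=w_i^{\otimes\ell}\in\R^{d^\ell}$, let $W^{\odot\ell}$ be the matrix with columns $u_i$, and let $s=s_m(W^{\odot\ell})\in(0,1]$ be its $m$th singular value. We write $\norm{\cdot}$ for the Euclidean (Frobenius) norm of any array, and $\norm{\cdot}_{L_2}$ for the norm under $\calN(0,I_d)$. The standard normal density and distribution function are $\varphi$ and $\Phi$. Running times count real arithmetic operations, with Gaussian sampling, symmetric eigendecomposition and the evaluation of $\varphi,\Phi$ available as usual.

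Let $\kappa=2mdB/s$. The notations $X\lesssim Y$, $Y\gtrsim X$ and $X=O_*(Y)$ all mean that $\norm{X}\le\kappa^{C}Y$ for a constant $C$ depending only on $\ell$.

\paragraph{Hermite Coefficients}
Let $\gamma$ be the density of $\calN(0,I_d)$. The $k$th Hermite tensor is $He_k=(-1)^k\nabla^k\gamma/\gamma$, and $\hat f_k=\E[f(x)He_k(x)]\in(\R^d)^{\otimes k}$. Since $He_0=1$ and $He_1(x)=x$, the orthogonal projection in $L_2$ onto affine functions is $(\Pi f)(x)=\hat f_0+\hat f_1^\top x$.

\paragraph{Distance between Directions}
For unit vectors $w,w'$ let $P_w=I-ww^\top$ and
\[
 \dist(w,w')=\norm{P_ww'}=\sqrt{1-\iprod{w,w'}^2}=\norm{P_w-P_{w'}}/\sqrt2 .
\]
The last expression gives the triangle inequality. The middle one shows that $\norm{w-\xi w'}\le\sqrt2\,\dist(w,w')$ for some sign $\xi$. For $i\neq j$ and either sign $\xi$, we have $\sqrt2\,s\le\norm{u_i-\xi^\ell u_j}\le\ell\norm{w_i-\xi w_j}$. Hence
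\begin{equation}\label{eq:sep}
 \dist(w_i,w_j)\ge s/\ell\qquad(i\ne j).
\end{equation}

\section{Related Work}\label{sec:related}

The closest work is~\cite{ATV21}, which contains the only earlier proof of Theorem~\ref{thm:main} that we know. It builds on tensor methods for networks~\cite{JSA15,GLM18} and invokes the robust analysis~\cite{BCMV14} of Jennrich's algorithm~\cite{Har70,LRA93}. We keep three of its ideas: the formula for the Hermite coefficients, the use of the three-term recurrence to extract a bias from four consecutive coefficients, and the replacement of units of large bias by an affine function. All three are proved again below.

Our way of isolating a unit has several precursors. Removing terms from a sum of ridge functions by differentiation is classical~\cite{DS84,BP99}. With exact data, our vectors $v$ are the dual vectors that also underlie Jennrich's algorithm. Fornasier, Vyb\'iral and Daubechies~\cite{FVD21} find weights by searching a space of matrices for elements of nearly rank one. Repeating a random contraction until it favours one component is common in tensor decomposition~\cite{GM15,SS17}. In particular, Chen and Rademacher~\cite{CR20} sample vectors until they are almost orthogonal to certain components, and check the outcome afterwards. They do this to reduce to Jennrich's algorithm, whereas here it replaces that algorithm.

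Recent algorithms dispense with conditioning assumptions when the output weights are positive~\cite{Zhe26,DDWZ26}, or when few of them are negative~\cite{LY27}. These results do not cover arbitrary signs, so they do not imply Theorem~\ref{thm:main}. Like Zheng~\cite{Zhe26}, we aim for a list that contains every heavy unit and nothing spurious. Liu and Yan~\cite{LY27} also contract stacked moments with a coefficient tensor and then bound each unit separately. They rule out cancellation by positivity, and we rule it out by linear independence.

\section{Main Results}\label{sec:results}

Fix any constant $c>0$. Given $\eps\in(0,1)$, call unit $i$ \emph{good} if $|b_i|\le c\sqrt{\log(mdB/\eps)}$. Below, ``with high probability'' means with probability at least $1-e^{-mdB/10}$. The first theorem concerns $\ell=1$.

\begin{theorem}[Full-rank setting; {\cite[Theorem 3.1]{ATV21}}]\label{thm:fullrank}
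Let $f$ be $B$-bounded with every unit good. From $N\ge\poly_c(m,d,B,1/\eps,1/s_m(W))$ samples, one can compute in time $\poly(N)$ a list of $m$ triples that with high probability satisfy, after reordering,
$|\ta_i-a_i|+\norm{\tw_i-w_i}+|\tb_i-b_i|<\eps$ for all $i$.
\end{theorem}

The main theorem allows $m>d$, and units that are not good.

\begin{theorem}[{\cite[Theorem 3.2]{ATV21}}]\label{thm:main}
Let $f$ be $B$-bounded. From $N\ge\poly_{\ell,c}(m,d,B,1/\eps,1/s_m(W^{\odot\ell}))$ samples, one can compute in time $\poly(N)$ a depth-2 ReLU network $g$ and a list of triples such that, with high probability:
\begin{enumerate}
\item[(i)] $g$ has at most $m+2$ hidden units, and $\E[(f(x)-g(x))^2]\le\eps^2$.
\item[(ii)] The list can be indexed by a set $S\subseteq[m]$ containing every good unit, so that for each $i\in S$ and some sign $\xi_i\in\{\pm1\}$,
\[
 |\ta_i-a_i|+\norm{\tw_i-\xi_iw_i}+|\tb_i-\xi_ib_i|<\eps/(mB).
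\]
\end{enumerate}
\end{theorem}

In~\cite{ATV21} the bias threshold is written as $c\sqrt{\log(1/(\eps\cdot mdB))}$ for some $c>0$, and the failure probability is $(mdB)^{-\omega(1)}$. The statements above imply those versions. Both rest on the following formula, proved in Appendix~\ref{app:hermite}.

\begin{lemma}\label{lem:hermite}
Let $\psi(b)=b\,\Phi(b)+\varphi(b)$, so that $\psi'=\Phi$ and $\psi''=\varphi$. Any network~\eqref{eq:model} with unit vectors $w_i$ satisfies
$\hat f_k=\sum_{i}a_i\,\psi^{(k)}(b_i)\,w_i^{\otimes k}$ for all $k\ge0$.
\end{lemma}

\section{Non-robust Algorithm and Analysis}\label{sec:exact}

For $r=0,1,2,3$ put $h_r=\varphi^{(2\ell-1+r)}$, so that
$\hat f_{2\ell+1+r}=\sum_i a_ih_r(b_i)\,w_i^{\otimes(2\ell+1+r)}$.
The map $h=(h_0,h_1,h_2,h_3)\colon\R\to\R^4$ is bounded and Lipschitz, with constants depending only on $\ell$. By the next lemma, any nonzero multiple of $h(b)$ determines $b$.

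\begin{lemma}\label{lem:rec}
At every point $b$ with $|b|\le B$,
\[
 \big(h_2+2\ell h_0,\ h_3+(2\ell+1)h_1\big)=-b\,(h_1,h_2)
 \qquad\text{and}\qquad
 \norm{h}\lesssim\varphi(b)\lesssim\norm{(h_1,h_2)} .
\]
\end{lemma}
\begin{proof}
Differentiating $\varphi'=-b\varphi$ a total of $k$ times gives $\varphi^{(k+1)}+k\varphi^{(k-1)}=-b\varphi^{(k)}$. The cases $k=2\ell$ and $k=2\ell+1$ are the identity. Let $\mu_k=\max(|\varphi^{(k)}(b)|,|\varphi^{(k+1)}(b)|)$. For $k\geq1$ the recurrence gives $\mu_k\le(B+k)\mu_{k-1}$ and $\mu_{k-1}\le(B+1)\mu_k$. Since $\varphi(b)\le\mu_0\le B\varphi(b)$, we get $\mu_k\lesssim\varphi(b)\lesssim\mu_k$ for all $k\le2\ell+1$.
\end{proof}

Given $v\in\R^{d^\ell}$, contract the first $\ell$ modes of $\hat f_{2\ell+1+r}$ with $v$, and view the result as a matrix with $d$ columns:
\[
 M_r(v)=\sum_{i=1}^m a_ih_r(b_i)\iprod{v,u_i}\,\big(u_i\otimes w_i^{\otimes r}\big)\,w_i^\top .
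\]
Let $M(v)$ be the vertical stack of $M_0(v),\dots,M_3(v)$. It is linear in $v$. Unit $i$ contributes to it a term of rank at most one and of norm
\[
 \beta_i(v)=|a_i\iprod{v,u_i}|\cdot\norm{h(b_i)} .
\]
Note that $\beta_i(v)\lesssim1$ when $\norm v=1$.

\begin{lemma}[No cancellation]\label{lem:key}
For every $v$ and every matrix or vector $P$ with $d$ rows,
\[
 s\cdot\max_i\ \beta_i(v)\norm{P^\top w_i}\ \le\ \norm{M(v)P}\ \le\ \sum_i\beta_i(v)\norm{P^\top w_i}.
\]
\end{lemma}
\begin{proof}
Let $y_i$ be the concatenation over $r$ of the vectors $a_ih_r(b_i)\iprod{v,u_i}\,w_i^{\otimes r}\otimes P^\top w_i$. Then $\norm{y_i}=\beta_i(v)\norm{P^\top w_i}$. Up to a rearrangement of entries, $M(v)P$ equals $\sum_iu_iy_i^\top=W^{\odot\ell}Y$, where $Y$ has rows $y_i^\top$. The norm of this matrix is at least $s\norm Y$ and at most $\sum_i\norm{y_i}$.
\end{proof}

With exact coefficients, the method is now as follows. Suppose we hold a vector $z$ orthogonal to $w_i$ and to no other $w_j$. By Lemma~\ref{lem:key}, $M(v)z=0$ exactly when $\beta_j(v)=0$ for all $j\ne i$. Choose such a $v$ with $M(v)\neq0$, which is possible because the $u_j$ are linearly independent. The rows of $M(v)$ are then multiples of $w_i^\top$, which reveals $w_i$ up to sign. Its four blocks reveal $a_i\iprod{v,u_i}h(b_i)$, hence $b_i$ by Lemma~\ref{lem:rec}, and hence $a_i$. The next section carries out these steps with inequalities in place of equalities.

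\section{Robustness Analysis}\label{sec:robust}

All thresholds are powers of one parameter. Given $N$ samples, set
\[
 n=\lfloor N^{1/23}\rfloor,\qquad t=1/n .
\]
We assume throughout that $n\ge\kappa^{C_0}$, where $C_0=C_0(\ell)$ is large compared with the finitely many constants hidden in $\lesssim$ below. None of those constants depends on $C_0$. Thus \emph{one spare factor of $t$ absorbs any hidden factor}.

Algorithm~\ref{alg:main} uses estimates $T_k$ of the $\hat f_k$. We write $\tM(v)$ for the matrix built from the $T_k$ in the way that $M(v)$ is built from the $\hat f_k$. For vectors $p,q$, let $\ratio(p,q)=\iprod{p,q}/\norm q^2$, with value $0$ if $q=0$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Recover the units up to signs.}\label{alg:main}
\textbf{Input:} $t=1/n$ and estimates $T_{2\ell+1},\dots,T_{2\ell+4}$.\;
Start with an empty list, and run $n^{11}$ independent trials of steps 1--4.\;
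1. Draw $z\sim\calN(0,I_d)$. Find a unit vector $v$ maximizing the quadratic form
$Q(v)=\norm{\tM(v)}^2-t^{-16}\norm{\tM(v)z}^2$.\;
2. Find a unit vector $w$ minimizing $\norm{\tM(v)P_w}$, that is, a top right singular vector of $\tM(v)$. Abandon the trial unless it passes the \emph{rank-one test}
\[
 \norm{\tM(v)}\ge t^2\qquad\text{and}\qquad\norm{\tM(v)P_w}\le t^7 .
\]
3. Let $y_r=\iprod{T_{2\ell+1+r},\,v\otimes w^{\otimes(\ell+1+r)}}$ for $r=0,\dots,3$, let $y=(y_0,\dots,y_3)$, and set
\[
 \tb=-\ratio\big((y_2+2\ell y_0,\ y_3+(2\ell+1)y_1),\ (y_1,y_2)\big),\qquad
 \ta=\ratio\big(y,\ \iprod{v,w^{\otimes\ell}}\,h(\tb)\big).
\]
4. Add $(\ta,w,\tb)$ to the list, unless a listed direction $w'$ has $\dist(w,w')\le t$.\;
\KwResult{The list.}
\end{algorithm}

Call unit $i$ \emph{heavy} if $|a_i|\varphi(b_i)\ge t$.

\begin{theorem}\label{thm:units}
Suppose that
\begin{equation}\label{eq:est}
 \sum_{k=0}^{2\ell+4}\norm{T_k-\hat f_k}\le t^{10}.
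\end{equation}
With probability at least $1-me^{-n/6}$, the output of Algorithm~\ref{alg:main} can be indexed by a set $S\subseteq[m]$ containing every heavy unit, so that for some signs $\xi_i$,
\begin{equation}\label{eq:close}
 |\ta_i-a_i|+\norm{\tw_i-\xi_iw_i}+|\tb_i-\xi_ib_i|\lesssim t\qquad(i\in S).
\end{equation}
\end{theorem}

\paragraph{Overview of Analysis.}
Lemma~\ref{lem:key} with $P=P_w$ shows that any trial passing the test describes a true unit. With $P=z$, it shows that every heavy unit is found. The other units may or may not be found, and either outcome is harmless.

\subsection{Estimating the Hermite Coefficients}

Form $n$ disjoint groups of $n^{22}$ samples. Average $f(x)He_k(x)$ over each group, and let $T_k$ be the entrywise median of the $n$ averages. The usual median-of-means argument (Appendix~\ref{app:sampling}) gives the following.

\begin{lemma}\label{lem:sampling}
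The bound~\eqref{eq:est} holds with probability at least $1-ne^{-n/8}$.
\end{lemma}

In the next two subsections we assume~\eqref{eq:est}. It implies that $\norm{\tM(v)-M(v)}\le t^{10}$ for every unit vector $v$.

\subsection{Recovering the Parameters under Errors}

\begin{lemma}[Soundness]\label{lem:sound}
If a trial passes the test, then there is a unique $i$ with $\beta_i(v)\ge t^2/2$. Moreover, for some sign $\xi$,
\[
 \norm{w-\xi w_i}\lesssim t^5,\qquad|\tb-\xi b_i|\lesssim t^3,\qquad|\ta-a_i|\lesssim t .
\]
\end{lemma}

We then say that the trial \emph{finds} unit $i$.

\begin{proof}
\emph{The direction.} The test gives $\norm{M(v)P_w}\le2t^7$. By Lemma~\ref{lem:key},
\begin{equation}\label{eq:each}
 \beta_j(v)\,\dist(w,w_j)\lesssim t^7\qquad\text{for all }j.
\end{equation}
Let $i$ minimize $\dist(w,w_i)$. For $j\ne i$, the separation~\eqref{eq:sep} gives $\dist(w,w_j)\ge s/(2\ell)$, so $\beta_j(v)\lesssim t^7$. On the other hand, $\sum_j\beta_j(v)\ge\norm{M(v)}\ge t^2-t^{10}$. Hence $\beta_i(v)\ge t^2/2$, and no other index has this property. Now~\eqref{eq:each} gives $\dist(w,w_i)\lesssim t^5$.

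Because $\varphi$ is even, replacing $(w_i,b_i)$ by $(-w_i,-b_i)$ leaves each $\hat f_k$ with $k\ge2$ unchanged. It also preserves $s$ and $\beta_i$. So we may assume that $\norm{w-w_i}\lesssim t^5$, and prove the rest with $\xi=1$.

\emph{The scalars.} We have
\[
 y_r=\sum_ja_jh_r(b_j)\iprod{v,u_j}\iprod{w,w_j}^{\ell+1+r}+O_*(t^{10}).
\]
A term with $j\ne i$ has size at most $\beta_j(v)\lesssim t^7$. Therefore
\[
 y=y^*+O_*(t^5),\qquad\text{where } y^*=a_i\iprod{v,u_i}\,h(b_i)\ \text{ and }\ \norm{y^*}=\beta_i(v)\ge t^2/2 .
\]
We apply twice the following consequence of Cauchy--Schwarz, valid for $q\ne0$ and $\theta\in\R$:
\begin{equation}\label{eq:ratio}
 |\ratio(p,q)-\theta|\le\norm{p-\theta q}/\norm q .
\end{equation}
First let $p,q$ be the two vectors in the definition of $\tb$, and let $\theta=-b_i$. By Lemma~\ref{lem:rec}, with $y^*$ in place of $y$ we would have $p=\theta q$ and $\norm q\gtrsim\norm{y^*}$. So the actual vectors satisfy $\norm{p-\theta q}\lesssim t^5$ and $\norm q\gtrsim t^2$, and~\eqref{eq:ratio} gives $|\tb-b_i|\lesssim t^3$.

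Next let $p=y$, $q=\iprod{v,w^{\otimes\ell}}h(\tb)$ and $\theta=a_i$. Since $h$ is bounded and Lipschitz, $q=y^*/a_i+O_*(t^3)$. As $|a_i|\le B$, we get $\norm{p-\theta q}\lesssim t^3$ and $\norm q\gtrsim t^2$. Hence $|\ta-a_i|\lesssim t$.
\end{proof}

\begin{lemma}[Completeness]\label{lem:complete}
If unit $i$ is heavy, then each trial finds it with probability at least $t^{10}/6$.
\end{lemma}
\begin{proof}
We first show that, with at least this probability,
\begin{equation}\label{eq:lucky}
 |\iprod{z,w_i}|\le t^{10},\qquad\norm z\lesssim1,\qquad|\iprod{z,w_j}|\gtrsim1\quad\text{for all }j\ne i .
\end{equation}
Write $z=\zeta w_i+z'$, where $\zeta\sim\calN(0,1)$ is independent of $z'=P_{w_i}z$. For $j\neq i$, the variable $\iprod{z',w_j}$ is a centered Gaussian with standard deviation at least $s/\ell$, by~\eqref{eq:sep}. So $|\iprod{z',w_j}|<s/(4\ell m)$ has probability at most $1/(4m)$. By Markov's inequality, $\norm{z'}^2>4d$ has probability at most $1/4$. With probability at least $1/2$, none of these events occurs. Independently, $|\zeta|\le t^{10}$ with probability at least $2\varphi(1)t^{10}\ge t^{10}/3$. Together these imply~\eqref{eq:lucky}.

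Now assume~\eqref{eq:lucky}. The distance from $u_i$ to the span of the other $u_j$ is at least $s$. So some unit vector $v^*$ has $\iprod{v^*,u_i}\ge s$ and $\iprod{v^*,u_j}=0$ for $j\ne i$. Only unit $i$ contributes to $M(v^*)$. By heaviness and Lemma~\ref{lem:rec},
\[
 \norm{M(v^*)}=\beta_i(v^*)\gtrsim t,
 \qquad\text{while}\qquad
 \norm{M(v^*)z}=\beta_i(v^*)\,|\iprod{z,w_i}|\lesssim t^{10}.
\]
The same two bounds follow for $\tM(v^*)$. The positive term of $Q(v^*)$ is thus $\gtrsim t^2$, and the subtracted term is $\lesssim t^4$. So the maximizer $v$ has $Q(v)\ge Q(v^*)\ge t^4$, which forces
\[
 \norm{\tM(v)}\ge t^2\qquad\text{and}\qquad\norm{\tM(v)z}\le t^8\norm{\tM(v)}\lesssim t^8 .
\]
Hence $\norm{M(v)z}\lesssim t^8$. By~\eqref{eq:lucky} and the lower bound of Lemma~\ref{lem:key} with $P=z$, we get $\beta_j(v)\lesssim t^8$ for all $j\ne i$. The choice of $w$ and the upper bound of that lemma now give
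\[
 \norm{\tM(v)P_w}\le\norm{\tM(v)P_{w_i}}\le t^{10}+\sum_{j\ne i}\beta_j(v)\le t^7 .
\]
The trial therefore passes the test. The unit it finds is $i$, because $\beta_j(v)<t^2/2$ for $j\ne i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:units}]
By Lemma~\ref{lem:complete}, the probability that some heavy unit is never found is at most $m(1-t^{10}/6)^{n^{11}}\le me^{-n/6}$. Let $S$ be the set of units found. By Lemma~\ref{lem:sound} and~\eqref{eq:sep}, the directions from two passing trials are at distance $O_*(t^5)\le t$ if the trials find the same unit, and at distance at least $s/\ell-O_*(t^5)>t$ otherwise. So step 4 keeps exactly one triple for each $i\in S$. Lemma~\ref{lem:sound} gives~\eqref{eq:close}.
\end{proof}

\subsection{Learning Guarantees via an Affine Correction}

From the output of Algorithm~\ref{alg:main}, define
\[
 g_0(x)=\sum_{i\in S}\ta_i\,\sigma(\tw_i^\top x+\tb_i),\qquad
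 A(x)=T_0+T_1^\top x-(\Pi g_0)(x),\qquad g=g_0+A .
\]
Lemma~\ref{lem:hermite} gives $\Pi g_0$ in closed form. The function $A$ is affine and equals $\sigma(A)-\sigma(-A)$, so $g$ is a ReLU network with at most $m+2$ hidden units.

\begin{lemma}\label{lem:fit}
If the conclusion of Theorem~\ref{thm:units} holds, then $\norm{f-g}_{L_2}\lesssim\sqrt t$.
\end{lemma}
\begin{proof}
We have
\[
 f-g=(I-\Pi)(f-g_0)+\big(\Pi f-T_0-T_1^\top x\big),
\]
and the last term has norm at most $t^{10}$ by~\eqref{eq:est}. It therefore suffices to show that the contribution of each unit to $f-g_0$ is within $O_*(\sqrt t)$ of an affine function in $L_2$. Write $L_i(x)=w_i^\top x+b_i$.

Let $i\in S$. The function $a_i\sigma(L_i)-a_i\sigma(\xi_iL_i)$ is either $0$ or $a_iL_i$, so it is affine. Since $\sigma$ is $1$-Lipschitz, \eqref{eq:close} shows that $a_i\sigma(\xi_iL_i)$ is within $O_*(t)$ of $\ta_i\sigma(\tw_i^\top x+\tb_i)$.

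Let $i\notin S$, so that $|a_i|\varphi(b_i)<t$. Compare $a_i\sigma(L_i)$ with $a_iL_i$ if $b_i\ge0$, and with $0$ otherwise. In both cases the squared distance is
\[
 a_i^2\int_0^\infty y^2\varphi(y+|b_i|)\,dy\ \le\ a_i^2\,\varphi(b_i)\int_0^\infty y^2e^{-y^2/2}\,dy\ \le\ 2Bt. \qedhere
\]
\end{proof}

\subsection{Wrapping up the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A good unit has $|a_i|\varphi(b_i)\ge(\eps/(mdB))^{c^2/2}/(3B)$. Suppose that
\[
 n\ \ge\ \max\big\{\kappa^{C_0}/\eps^2,\ \ 3B\,(mdB/\eps)^{c^2/2}\big\},
\]
which holds once $N$ exceeds a polynomial of the stated form. Then every good unit is heavy. The conclusions of Lemma~\ref{lem:sampling} and Theorem~\ref{thm:units} both hold except with probability
\[
 ne^{-n/8}+me^{-n/6}\le e^{-n/10}\le e^{-mdB/10}.
\]
Since $t\le\eps^2\kappa^{-C_0}$, Lemma~\ref{lem:fit} gives (i), and~\eqref{eq:close} gives (ii). There are at most $N$ trials. Each takes two eigenvector computations and some arithmetic on arrays of size $O(d^{2\ell+4})\le N$. So the running time is $\poly(N)$.
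\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fullrank}]
Run the same algorithm with $\ell=1$. Now $S=[m]$, and only the signs remain to be found. Put $\theta_i=(1-\xi_i)/2\in\{0,1\}$, so that $\sigma(L_i)=\sigma(\xi_iL_i)-\theta_i\xi_iL_i$. By~\eqref{eq:close}, $f-g_0$ is within $O_*(t)$ in $L_2$ of the affine function $-\sum_i\theta_i\ta_i(\tw_i^\top x+\tb_i)$. Also, $A$ is within $t^{10}$ of $\Pi(f-g_0)$. Comparing linear parts gives
\[
 \nabla A=-\sum_i\theta_i\,\ta_i\tw_i+O_*(t).
\]
The matrix with columns $\ta_i\tw_i$ has least singular value at least $s/B-O_*(t)\gtrsim1$. Least squares therefore returns each $\theta_i$ to within $O_*(t)<1/2$, and rounding returns it exactly. Output the triples $(\ta_i,\xi_i\tw_i,\xi_i\tb_i)$.
\end{proof}

\section{Conclusion}

Linear independence prevents the units of a network from cancelling in its stacked Hermite coefficients. We have shown that this fact is enough both to isolate a unit and to certify that it has been isolated, whatever the sizes of the other units. We use coefficients up to order $2\ell+4$, against $2\ell+2$ in~\cite{ATV21}, and our exponents were chosen for ease of checking. It would be interesting to know how small the polynomial can be made by an equally short argument.

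\appendix

\section{Expressions for the Hermite Coefficients}\label{app:hermite}

\begin{proof}[Proof of Lemma~\ref{lem:hermite}]
For $Z\sim\calN(0,1)$ we have $\E\,\sigma(Z+b)=\int_{-b}^\infty(y+b)\varphi(y)\,dy=\psi(b)$. Hence, for $p\in\R^d$,
\[
 \int f(x)\,\gamma(x-p)\,dx=\E f(x+p)=\sum_ia_i\,\psi(w_i^\top p+b_i).
\]
Differentiate $k$ times in $p$ at $p=0$. On the left this may be done under the integral, because $f$ grows at most linearly. The result is $\int f\cdot(-1)^k\nabla^k\gamma=\hat f_k$. On the right we obtain $\sum_ia_i\psi^{(k)}(b_i)w_i^{\otimes k}$.
\end{proof}

\section{Sampling Errors}\label{app:sampling}

\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
We have $(\E f^4)^{1/4}\le mB(B+2)$. For $k\le2\ell+4$, each entry of $He_k$ is a product of univariate Hermite polynomials of total degree $k$, so its fourth moment is bounded in terms of $\ell$. By Cauchy--Schwarz, each entry of $f(x)He_k(x)$ has variance $\lesssim1$. By Chebyshev's inequality, its average over one group is within $O_*(t^{11})$ of its mean with probability at least $3/4$. By Hoeffding's inequality, more than half of the $n$ averages are this accurate, except with probability $e^{-n/8}$. In that case so is their median. The tensors have $O_*(1)\le n$ entries in all. So with probability at least $1-ne^{-n/8}$, the sum of all the errors is $O_*(t^{11})\le t^{10}$.
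\end{proof}

\end{document}
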